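# Local Maximizers of 4th-Order Polynomial and Log-Sum-Exp Functions: Hidden Convexity and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** For a sum of a fourth-order polynomial and a log-sum-exp function, double-max duality matches primal local maximizers with those of a dual function that is neither convex nor concave. This paper asks whether these points can be computed. We prove that the local maximizer of any quartic with nonnegative quartic part can be found in polynomial time, given bounds on its norm and nondegeneracy. The quartic part need not be a sum of squares. The sign condition is sharp: for every fixed quartic form that takes a negative value, detecting a local maximizer is NP-hard. A single log-sum-exp term has the same effect on a coercive double-well potential. It makes the problem NP-hard and raises the largest number of nondegenerate local maximizers from one to $2^{\Theta(n)}$.

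## 1 Introduction

We study the local maximizers of the function

$$
\Pi(x)=\tfrac12x^TAx-f^Tx+T(x)+W(x),\qquad x\in\mathbb R^n, \tag{1}
$$

where

$$
T(x)=\frac1\beta\log\Big[1+\sum_{i=1}^p\exp\big(\beta(\tfrac12x^TQ_ix+d_i)\big)\Big],\qquad
W(x)=\sum_{i=1}^r\frac{\alpha_i}{2}\big(\tfrac12x^TB_ix+c_i\big)^2 .
$$

All matrices are symmetric, and $\alpha_i,\beta>0$. We call $W$ a double-well potential if all $B_i\succeq0$ and all $c_i<0$.

Chen and Gao [3] analysed (1) by canonical duality. Their min-max duality leads to a concave maximization problem. Their double-max duality describes local maximizers but gives no way to find them. As Zălinescu [13] points out, the dual function is in general neither convex nor concave on the relevant region. This leaves the question of how many such points there are and whether they can be found efficiently.

Xia, Sheu, Fang and Xing [12] proved uniqueness of the local maximizer for a single double-well term. Ray and Ren [11] showed that a mixture of two Gaussians has at most $n+1$ modes. The closest complexity results are due to Ahmadi and Zhang, who state them for minima. They proved that local extrema of cubics can be found by semidefinite programming [1], and that detecting one is strongly NP-hard for quartics [2]. In that reduction the quartic part varies with the instance. For linearly constrained problems, thresholds in the number of negative eigenvalues are known [8, 9].

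We show that, among polynomials with a prescribed quartic part, the sign of that part decides between tractability and hardness. We then show that one log-sum-exp term crosses this boundary. In the language of minima, the results say that quartics bounded above are tractable, whereas a cubic plus the single monomial $x_1^4$ is NP-hard.

Section 2 recalls the dual problem and defines the computational task. Section 3 proves hidden convexity and gives the algorithm. Section 4 constructs a cubic with one added quartic monomial that has an exponentially long ridge. Section 5 uses it to prove the two hardness theorems. Examples and conclusions follow in Sections 6 and 7.

## 2 Canonical dual problem and local maximizers

Let $\Theta$ be a $C^2$ function. We call $x$

- an *$\varepsilon$-second-order point* if $|\nabla\Theta(x)|\le\varepsilon$ and $\nabla^2\Theta(x)\preceq\varepsilon I$, and a *second-order point* if this holds with $\varepsilon=0$;
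- a *$\mu$-maximizer* if $\nabla\Theta(x)=0$ and $\nabla^2\Theta(x)\preceq-\mu I$, where $\mu>0$.

Every local maximizer is a second-order point. It is *nondegenerate* if it is a $\mu$-maximizer for some $\mu$. We consider the following problem, in which all numbers are rational and written in binary.

> $(\mathcal M)$: Given $\Theta$, $R\ge1$ and $0<\mu\le1$, answer YES if $\Theta$ has a $\mu$-maximizer with $|x|\le R$, and NO if $\Theta$ has no local maximizer. In the remaining cases either answer is allowed.

The margins $R$ and $1/\mu$ may be exponentially large. Without them the question is, already for cubics, as hard as an exact semidefinite feasibility problem [1].

Let $\zeta=(\tau,\sigma)$, with $\sigma\in\mathbb R^r$, $\tau_i>0$ and $\tau_0=1-\sum_{i=1}^p\tau_i>0$. As in [3], put

$$
G(\zeta)=A+\sum_{i=1}^p\tau_iQ_i+\sum_{i=1}^r\sigma_iB_i,\qquad
\Xi(x,\zeta)=\tfrac12x^TG(\zeta)x-f^Tx-V^*(\zeta),
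$$

$$
V^*(\zeta)=\frac1\beta\sum_{i=0}^p\tau_i\log\tau_i-d^T\tau+\sum_{i=1}^r\frac{\sigma_i^2}{2\alpha_i}-c^T\sigma .
$$

Then $\Pi=\max_\zeta\Xi$. On $\mathcal S_a^-=\{\zeta:G(\zeta)\prec0\}$, the dual function is $\Pi^d=\max_x\Xi$. Both partial maximizers are unique and nondegenerate. By Schur complements, the nondegenerate local maximizers of $\Pi$, of $\Xi$, and of $\Pi^d$ on $\mathcal S_a^-$ correspond bijectively. This is double-max duality [3, 13].

Two cases are accessible at once. If $r=0$ and $p=1$, then $(\Pi^d)''$ is a rational function on an interval, with numerator of degree at most $3n$. So there are at most $3n+1$ nondegenerate local maximizers. If $p=0$, then $\Xi$ is a cubic, and the semidefinite programs of [1] apply to it. Section 3 covers quartics for which no such cubic exists.

We will use the following elementary fact several times.

**Lemma 1.** *Suppose that $\nabla^2\Theta\preceq-\mu I$ on the ball $|x-a|\le\varrho$ and that $|\nabla\Theta(a)|<\mu\varrho$. Then the outward derivative of $\Theta$ is negative on the boundary. The ball contains exactly one critical point, which lies within $|\nabla\Theta(a)|/\mu$ of $a$.*

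**Proof.** On the ball, $\Theta$ is strictly concave and $\nabla\Theta(x)^T(x-a)\le|\nabla\Theta(a)|\,|x-a|-\mu|x-a|^2$. ∎

## 3 Hidden convexity

Let $P$ be a polynomial of degree at most four. Its *quartic part* $P_4$ is its homogeneous component of degree four, which may be zero. If $P$ is bounded below, or if $P=\Pi$ with $p=0$, then $P_4\ge0$.

For $a,v\in\mathbb R^n$ and $\Sigma\succeq0$, write $h=x-a$ and define

$$
g_{a,\Sigma,v}(x)=\nabla P(x)^T(h+4v)-\tfrac12\big\langle\nabla^2P(x),\,(h+2v)(h+2v)^T+\Sigma\big\rangle+2P_4(h+v). \tag{2}
$$

If $P_4\ge0$, this function is nonnegative at every second-order point. The coefficients are chosen so that the terms of degree three and four cancel.

**Lemma 2.** *The polynomial $g=g_{a,\Sigma,v}$ has degree at most two. If $\xi$ is a centered Gaussian vector with covariance $\Sigma$, then*

$$
\mathbb E\,g(a+\xi)=4\nabla P(a)^Tv-2v^T\nabla^2P(a)v+4P_4(v)-2\,\mathbb E\,P_4(\xi+v). \tag{3}
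$$

**Proof.** Write $P(a+h)=P(a)+\sum_{j=1}^4P_j(h)$, with $P_j$ homogeneous of degree $j$. Put $\partial=v^T\nabla$ and $\Delta=\langle\Sigma,\nabla^2\rangle$. By Euler's identity, $P_j$ contributes

$$
\tfrac12j(3-j)P_j+2(3-j)\,\partial P_j-2\partial^2P_j-\tfrac12\Delta P_j
$$

to the first two terms of (2). Gaussian integration by parts gives $\mathbb E\,\Delta P_j(\xi)=j\,\mathbb E P_j(\xi)$.

For $j=1$ the contribution is affine, with mean $4P_1(v)$. For $j=2$ it is quadratic, with mean $-4P_2(v)$. For $j=3$ it is a linear form, with mean zero. For $j=4$, adding the Taylor expansion of $2P_4(h+v)$ leaves

$$
-\partial^2P_4-\tfrac12\Delta P_4+\tfrac13\partial^3P_4+2P_4(v).
$$

This has degree at most two, and its mean is

$$
-\mathbb E\,\partial^2P_4(\xi)-2\,\mathbb EP_4(\xi)+2P_4(v)=4P_4(v)-2\,\mathbb EP_4(\xi+v).
$$

Adding the four contributions proves the lemma. ∎

For a quadratic $g(x)=g_0+b^Tx+x^TCx$, let $\hat g(x,X)=g_0+b^Tx+\langle C,X\rangle$, where $X$ is a symmetric matrix. Then $\hat g(a,aa^T+\Sigma)=\mathbb E\,g(a+\xi)$. Define the convex set

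$$
\mathcal K=\big\{(x,X):\ X\succeq xx^T,\ \ \hat g_{a,\Sigma,v}(x,X)\ge0\ \text{ for all }a,v\text{ and all }\Sigma\succeq0\big\}.
$$

Let $L\ge1$ bound the sum of the absolute values of the coefficients of $P$. We can now state the first main result.

**Theorem 3 (Hidden Convexity).** *Suppose that $P_4\ge0$.*

1. *The set of second-order points of $P$ is the projection of $\mathcal K$ to $\mathbb R^n$.*
2. *If $\bar x$ is a $\mu$-maximizer and $a$ is an $\varepsilon$-second-order point with $\varepsilon\le\mu/2$, then $|a-\bar x|\le4\varepsilon/\mu$. In particular, $\bar x$ is the only second-order point.*
3. *There is a deterministic polynomial-time algorithm with rational input $P$, $R\ge1$ and $0<\varepsilon\le1$ that does one of two things. Either it returns an $\varepsilon$-second-order point of norm at most $3R^2$, or it correctly reports that there is no $\delta$-second-order point of norm at most $R$. Here $\delta=\varepsilon^3/\mathrm{poly}(n,L,R)$.*
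4. *Problem $(\mathcal M)$ for $P$ is solvable in polynomial time. A $\mu$-maximizer of norm at most $R$, if there is one, can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof.**

1\. If $x$ is a second-order point, then $(x,xx^T)\in\mathcal K$ by (2). Conversely, let $(a,X)\in\mathcal K$ and put $\Sigma=X-aa^T$. Since $P_4\ge0$, identity (3) gives

$$
\hat g_{a,\Sigma,v}(a,X)\le4\nabla P(a)^Tv-2v^T\nabla^2P(a)v+4P_4(v). \tag{4}
$$

The right side is therefore nonnegative for every $v$. Hence $\nabla P(a)=0$ and $\nabla^2P(a)\preceq0$.

2\. Put $h=a-\bar x$ and $\phi(t)=P(\bar x+th)$. The function $\phi''$ is convex, so

$$
-\varepsilon|h|\le\phi'(1)-\phi'(0)\le\tfrac12\big(\phi''(0)+\phi''(1)\big)\le-\tfrac14\mu|h|^2 .
$$

3\. We use the central-cut ellipsoid method [7, Theorem 3.2.1]. It starts from a ball and calls a routine which, at each rational center, either stops or returns a linear inequality that the center violates. Given $\epsilon_0>0$, the method runs in oracle-polynomial time. It ends either with a stop, or with an ellipsoid of volume at most $\epsilon_0$ containing all points of the ball that satisfy the returned inequalities.

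Our coordinates are the entries of $x$ and the upper triangular entries of $X$. The initial ball has radius $3R^2$. Suppose that a $\delta$-second-order point $\bar x$ with $|\bar x|\le R$ exists, where $\delta\le1/(2n)$. Let $\mathcal B$ be the ball of radius $\delta/(5R)$ about $(\bar x,\bar x\bar x^T+\delta I)$. It lies in the initial ball and in $\{X\succeq xx^T\}$. We describe a routine, independent of $\bar x$, whose inequalities all hold on $\mathcal B$.

Let $(a,X)$ be the current center. If it is outside the initial ball, separate it from that ball. If $\Sigma=X-aa^T$ is not positive semidefinite, symmetric Gaussian elimination finds a rational $u$ with $u^T\Sigma u<0$. Then return $\hat g\ge0$ for $g(x)=(u^T(x-a))^2$. If neither case occurs and $a$ is an $\varepsilon$-second-order point, stop and output $a$.

In the remaining case we can compute a rational $u$ with $|u|\le1$ such that either

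$$
\nabla P(a)^Tu\le-\varepsilon/2,
$$

or

$$
\nabla P(a)^Tu\le0\quad\text{and}\quad u^T\nabla^2P(a)u\ge\varepsilon/4 .
$$

Let $\Lambda=\mathrm{poly}(n,L,R)\ge L$ bound the second and third derivatives of $P$ on $|x|\le3R^2+1$. Take $v=tu$ with $t=\varepsilon/(8\Lambda)$, and let $g=g_{a,\Sigma,v}$. Inequality (4) needs only $\Sigma\succeq0$. Together with $P_4(v)\le Lt^4$, it gives in both cases

$$
\hat g(a,X)\le-\varepsilon t^2/4 .
$$

On the other hand, (2) gives

$$
g(\bar x)\ge-\delta|\bar x-a+4v|-\tfrac12\delta\big(|\bar x-a+2v|^2+\operatorname{tr}\Sigma\big).
$$

The coefficients of $g$ are polynomially bounded in $n,L,R$. Hence $\hat g\ge-C\delta$ on $\mathcal B$, for some $C=\mathrm{poly}(n,L,R)\ge n$. We fix $\delta=\varepsilon t^2/(8C)$ and return the inequality $\hat g\ge-C\delta$.

Choose $\epsilon_0$ smaller than the volume of $\mathcal B$. If $\bar x$ exists, the method must end with a stop. This proves part 3.

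4\. Put $\varrho=\mu/(2\Lambda)$ and apply part 3 with $\varepsilon=\mu\varrho/8$. Answer YES exactly when it returns a point $a$ with $\nabla^2P(a)\preceq-\frac34\mu I$. In that event $\nabla^2P\preceq-\frac14\mu I$ on $|x-a|\le\varrho$, and Lemma 1 gives a local maximizer.

Conversely, suppose that a $\mu$-maximizer $\bar x$ of norm at most $R$ exists. Then a point $a$ is returned, and $|a-\bar x|\le\varrho/2$ by part 2. So the test succeeds. Parts 2 and 3 also give any further accuracy. ∎

The algorithm needs no certificate that $P_4\ge0$.

**Remark.** The reduction to a cubic in Section 2 is limited to sums of squares. Suppose that $P(x)=C(x,y(x))$ on an open set, where $C$ is a cubic and $y(x)$ is a nondegenerate local maximizer of $C(x,\cdot)$. After a translation and a shear, $y(0)=0$ and $y'(0)=0$. Then

$$
C(x,y)=C(x,0)+y^Tb(x)-\tfrac12y^TDy+O\big(|y|^2(|x|+|y|)\big),
$$

where $D\succ0$ and $b$ is a vector of quadratic forms. Hence $P_4=\frac12b^TD^{-1}b$ is a sum of squares.

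For fixed $p$, Theorem 3 locates the local maximizers of (1) in pseudo-polynomial time.

**Proposition 4.** *Fix $p$, and let $L\ge1$ bound the absolute values of the entries of $A,f,Q_i,B_i,c_i,\alpha_i$. Given $R\ge1$ and $0<\mu,\varepsilon\le1$, one can compute a list containing a point within $\varepsilon$ of each $\mu$-maximizer of $\Pi$ in $|x|\le R$. The time is polynomial in the input length and in $L,R,1/\mu,1/\varepsilon$.*

**Proof.** Let $P_\tau=\Pi-T+\frac12\sum_{i=1}^p\tau_ix^TQ_ix$, a polynomial with nonnegative quartic part. Let $\bar x$ be a $\mu$-maximizer of $\Pi$ with $|\bar x|\le R$, and let $\bar\tau$ be its dual variable. Since $\Pi-P_{\bar\tau}$ has a global minimum at $\bar x$, this point is also a $\mu$-maximizer of $P_{\bar\tau}$.

Apply Theorem 3(3), with accuracy $\varepsilon'=\varepsilon\mu/8$, to $P_\tau$ for every $\tau$ in a grid on $[0,1]^p$. An inverse polynomial mesh ensures that, for some grid point, the first two derivatives of $P_\tau-P_{\bar\tau}$ have norm at most $\delta\le\varepsilon'$ on $|x|\le3R^2$. That run must return a point, and the point is $2\varepsilon'$-second-order for $P_{\bar\tau}$. By Theorem 3(2), it is within $\varepsilon$ of $\bar x$. ∎

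## 4 A cubic with one quartic monomial

An *addition chain* is a sequence $m_0=1,m_1,\dots,m_N$, with $N\ge1$, in which $m_k=m_{a(k)}+m_{b(k)}$ for some $a(k),b(k)<k$. Take the variables $x=(s,w)$, where $s\in\mathbb R$ and

$$
w=(y,z_0,\dots,z_N)\in\mathbb R\times\mathbb C^{N+1}=\mathbb R^{2N+3}.
$$

With $\omega=1/(32N)$, define

$$
\begin{aligned}
E(s,w)={}&3(y-s^2)^2+\big|(1-\mathrm is)z_0-(1+\mathrm is)\big|^2+(y-s^2)(|z_0|^2-1)\\
&+\sum_{k=1}^N\omega^k\Big[\,|z_k-z_{a(k)}z_{b(k)}|^2-(|z_{a(k)}|^2-1)(|z_{b(k)}|^2-1)\Big].
\end{aligned}
$$

Penalizing the gates of a circuit with geometrically decreasing weights is a known device; see [5]. Here the gates act on the unit circle, which allows the product terms to cancel the quartic parts of the penalties. We call the curve

$$
w(s)=\big(s^2,e^{\mathrm im_0\theta},\dots,e^{\mathrm im_N\theta}\big),\qquad\theta=2\arctan s,
$$

the *ridge*.

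**Lemma 5.** *The polynomial $E-3s^4$ is a cubic. At every point $(s,w(s))$,*

$$
E=0,\qquad\nabla E=0,\qquad\nabla_w^2E\succeq\nu I,\quad\text{where }\nu=\omega^N/2 .
$$

**Proof.** The terms $\pm s^2|z_0|^2$ cancel in the first line of $E$. The terms $\pm|z_{a(k)}|^2|z_{b(k)}|^2$ cancel in each bracket. This proves the first claim. Each term of $E$ is a product of two factors that vanish on the ridge, so $E$ and $\nabla E$ vanish there.

Fix $s$ and a direction $\dot w$. At $w(s)$, put

$$
e_0=(1-\mathrm is)\dot z_0,\qquad e_k=\dot z_k-z_{a(k)}\dot z_{b(k)}-z_{b(k)}\dot z_{a(k)},\qquad u_k=\operatorname{Re}(\bar z_k\dot z_k),
$$

and let $D=\sum_{k=0}^N\omega^k|e_k|^2$. Then

$$
\tfrac12\dot w^T\nabla_w^2E\,\dot w=3\dot y^2+2\dot yu_0+D-4\sum_{k=1}^N\omega^ku_{a(k)}u_{b(k)} . \tag{5}
$$

By induction, $|\dot z_k|\le\sum_{l\le k}2^{k-l}|e_l|$. Since $4\omega\le1/8$, the Cauchy–Schwarz inequality gives

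$$
u_k^2\le|\dot z_k|^2\le\tfrac87\,\omega^{-k}D . \tag{6}
$$

The last term of (5) therefore has absolute value at most $\frac{32}7N\omega D=D/7$. Also $2|\dot yu_0|\le2\dot y^2+D/2$. Thus (5) is at least $\dot y^2+\frac5{14}D$. By (6), $\sum_k|\dot z_k|^2\le\frac65\omega^{-N}D$. So (5) is at least $\frac14\omega^N|\dot w|^2$. ∎

We now tilt the ridge. For a rational linear form $\lambda(w)$ and a small $\eta>0$, put

$$
U_\eta=-E+\eta\lambda,\qquad\varphi(s)=\lambda(w(s)),\qquad\kappa=1/2500,\qquad R_0=4(N+2).
$$

We use three terms.

- A *peak* is a number $s_0$ with $|s_0|\le1/3$, $\varphi'(s_0)=0$ and $\varphi''(s_0)\le-\kappa$.
- The function $\varphi$ is *rising* if $\varphi'\ge\kappa$ on $[-1/2,1/2]$.
- A smooth function $U(x)$ is *admissible* if each $U(s,\cdot)$ is a polynomial of degree at most four with nonnegative quartic part, and the first two derivatives of $U-U_\eta$ have norm at most $\eta^6$ on $|x|\le R_0$.

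By Lemma 5, $U_\eta$ itself is admissible.

In this section and the next, $O(\cdot)$ hides a factor of at most $2^{\mathrm{poly}(\ell)}$, where $\ell$ is the encoding length of the chain and of $\lambda$. The factor does not depend on the small parameters. For example, $1/\nu$ is $O(1)$, and so are the derivatives of $w(s)$ of order at most four on $[-1,1]$. Each requirement below that $\eta$ be small is therefore met by some $\eta=2^{-\mathrm{poly}(\ell)}$.

**Lemma 6.** *For small $\eta$, the following statements hold.*

1. *For each peak $s_0$, there is a point $x^*$ within $O(\eta)$ of $(s_0,w(s_0))$ such that every admissible $U$ satisfies $|\nabla U(x^*)|\le\eta^6$, and $\nabla^2U\preceq-2\eta^2I$ on $|x-x^*|\le\eta^3$.*
2. *If $\varphi$ is rising, no admissible $U$ has a second-order point with $|s|\le1/2$.*

**Proof.** Use the coordinates $(s,h)$ with $h=w-w(s)$, and mark functions in these coordinates by a tilde. For $|s|\le1/2$ and $|h|\le1$, Lemma 5 gives

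$$
\tilde E_s,\ \tilde E_{ss}=O(|h|^2),\qquad\tilde E_{sh}=O(|h|),\qquad\tilde E_{hh}\succeq\big(\nu-O(|h|)\big)I .
$$

If $U$ is admissible, the first two derivatives of $\tilde U$ agree up to $O(\eta^6)$ with those of $-\tilde E+\eta\varphi(s)+\eta\lambda(h)$. By Lemma 1, $\tilde U(s,\cdot)$ has a $(\nu/2)$-maximizer $h(s)=O(\eta)$. It is continuous in $s$ by the implicit function theorem. At $(s,h(s))$,

$$
\tilde U_s=\eta\varphi'(s)+O(\eta^2),\qquad\tilde U_{ss}=\eta\varphi''(s)+O(\eta^2),\qquad\tilde U_{sh}=O(\eta). \tag{7}
$$

1\. Take $U=U_\eta$. By (7), $\tilde U_s(s,h(s))$ changes sign within $O(\eta)$ of $s_0$. This gives a critical point $x^*$. There $\tilde U_{ss}\le-\kappa\eta/2$, $\tilde U_{hh}\preceq-(\nu/2)I$ and $\tilde U_{sh}=O(\eta)$, so $\nabla^2\tilde U\preceq-(\kappa\eta/4)I$.

At a critical point, Hessians transform by congruence, and the Jacobian of the coordinate change is $O(1)$. Hence $\nabla^2U_\eta(x^*)\preceq-3\eta^2I$ for small $\eta$. The third derivatives of $U_\eta$ are $O(1)$ on $|x|\le R_0$, so the assertion follows for every admissible $U$.

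2\. Let $(s,w)$ be a second-order point of $U$ with $|s|\le1/2$. Then $w$ is a second-order point of $U(s,\cdot)$. By Theorem 3(2), $w=w(s)+h(s)$. But (7) gives $\tilde U_s>0$ there, a contradiction. ∎

The next lemma adapts Plaisted's encoding of truth assignments by roots of unity [10]. Its proof is in the Appendix.

**Lemma 7.** *From a 3-CNF formula one can compute, in polynomial time, an addition chain and a form $\lambda$ such that $\varphi$ has a peak if the formula is satisfiable, and is rising otherwise.*

For counting we use a different choice:

$$
m_k=2^k,\qquad\lambda=\operatorname{Re}z_N,\qquad\varphi=\cos(2^N\theta),\qquad N\ge4. \tag{8}
$$

The points $\theta=2\pi l/2^N$ with $|l|\le2^{N-4}$ give more than $2^{N-3}$ peaks, at mutual distance at least $2^{-N}$.

## 5 Two hard problems

Both reductions involve extra variables $u\in\mathbb R^k$, which a concave penalty holds near zero. Let $\mathcal D=\{(x,u):|x|\le R_0,\ \|u\|_\infty\le3\}$.

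**Lemma 8.** *Let $\Phi(x,u)$ be smooth, and suppose that:*

- *for fixed $(s,u)$, it is a polynomial in $w$ of degree at most four with nonnegative quartic part;*
- *the first two derivatives of $\Phi(\cdot,0)-U_\eta$ have norm at most $\eta^6/2$ on $|x|\le R_0$;*
- *its derivatives of orders one to three have norm at most $\Lambda$ on $\mathcal D$, where $\Lambda\ge1$.*

*Put $\rho=2(k+1)\Lambda^2/\eta^6$ and $\Theta=\Phi-\rho|u|^2$. Then each peak $s_0$ gives an $\eta^2$-maximizer of $\Theta$ within $O(\eta)$ of $(s_0,w(s_0),0)$. If $\varphi$ is rising, $\Theta$ has no second-order point in $\mathcal D$ with $|s|\le1/2$.*

**Proof.** Put $\vartheta=\Lambda/\rho$. The function $\Theta(\cdot,u)$ is admissible whenever $\|u\|_\infty\le\vartheta$. On $\mathcal D$,

$$
u_i\,\partial_{u_i}\Theta<0\qquad\text{if }|u_i|\ge\vartheta . \tag{9}
$$

Thus every critical point in $\mathcal D$ has $\|u\|_\infty<\vartheta$, and Lemma 6(2) proves the last assertion.

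For a peak, maximize $\Theta$ on $\{|x-x^*|\le\eta^3\}\times[-\vartheta,\vartheta]^k$. By Lemma 6(1), Lemma 1 and (9), the maximum is attained in the interior. The Hessian form there is at most

$$
-2\eta^2|\dot x|^2+2\Lambda|\dot x||\dot u|+(\Lambda-2\rho)|\dot u|^2\le-\eta^2\big(|\dot x|^2+|\dot u|^2\big).\qquad∎
$$

### 5.1 Polynomials with a prescribed quartic part

Fix a rational quartic form $F(x_1,\dots,x_{k+1})$, where $k\ge0$. Let $\mathcal C_F$ be the class of polynomials $F+C$, where $C$ has degree at most three in any number $n\ge k+1$ of variables.

**Theorem 9 (Dichotomy).**

1. *If $F\ge0$, then $(\mathcal M)$ is solvable in polynomial time on $\mathcal C_F$. Each member has at most one nondegenerate local maximizer.*
2. *Otherwise, $(\mathcal M)$ is NP-hard on $\mathcal C_F$. For all large $n$, some member has at least $c_F2^{n/2}$ nondegenerate local maximizers, where $c_F>0$.*

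**Proof.** Part 1 follows from Theorem 3.

In part 2, $F$ is negative at a rational point. After a fixed invertible rational substitution and a positive scaling, we may write $F=F(s,u)$ with $F(s,0)=-3s^4$. These changes affect $R$ and $\mu$ only by constant factors. Apply Lemma 8 to

$$
\Phi(x,u)=F(s,u)+U_\eta(x)+3s^4 .
$$

By Lemma 5, the resulting $\Theta$ lies in $\mathcal C_F$. It has $2N+4+k$ variables. The choice (8) proves the counting assertion, after adding a term $-x_n^2$ in a new variable if the parity of $n$ requires it.

For hardness, take the data of Lemma 7. Let the nonconstant affine inequalities $g_j(x,u)\le0$ describe the box $|s|\le1/2$, $\|w\|_\infty\le2$, $\|u\|_\infty\le1$, with unit coefficients. This box lies in $\mathcal D$. Using squared multipliers as in [1, Theorem 2.2], put

$$
\Theta_1(x,u,v)=\Theta(x,u)+\sum_jv_j^2g_j(x,u)\in\mathcal C_F .
$$

At a second-order point of $\Theta_1$ we have $g_j\le0$ and $v_jg_j=0$. Suppose that $v_j\ne0$. Then the Hessian has a zero diagonal entry, and its row contains the nonzero vector $2v_j\nabla g_j$. This is impossible for a semidefinite matrix. Hence $v=0$, and $(x,u)$ is a second-order point of $\Theta$ in the box. For an unsatisfiable formula, Lemma 8 excludes such a point.

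For a satisfiable formula, Lemma 8 gives an $\eta^2$-maximizer of $\Theta$ at which all $g_j\le-1/10$. With $v=0$, it is an $\eta^2$-maximizer of $\Theta_1$ of norm at most $R_0$. All data have polynomial length. ∎

### 5.2 A double-well potential with one log-sum-exp term

**Theorem 10.** *Consider the functions (1) with $p=1$.*

1. *Problem $(\mathcal M)$ is NP-hard, even when $\Pi$ is coercive, $W$ is a double-well potential, and $Q_1$ is positive semidefinite of rank one.*
2. *For each $n\ge14$, some function with these properties has at least $2^{\lfloor n/2\rfloor-6}$ nondegenerate local maximizers.*
3. *No function (1) with $p=1$ has more than $(3n+3)4^n$ nondegenerate local maximizers.*

*The counts also hold for $\Pi^d$ on $\mathcal S_a^-$.*

**Proof.** We first build a function of the form (1) that imitates $U_\eta$. Its variables are $x=(s,w)$ and two scalars $t,v$. Let $\delta>0$ be small and put $\epsilon=\delta^5$. For a linear form $l(x)$, write

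$$
[l]=\frac{(t+\epsilon l(x))^2-1}{2\epsilon}.
$$

This is a positive semidefinite form of rank one plus a negative constant. At $t=1$,

$$
[l]=l+\tfrac12\epsilon l^2,\qquad\epsilon^{-1}[l]^2=\epsilon^{-1}l^2+l^3+\tfrac14\epsilon l^4 . \tag{10}
$$

Apply the identity

$$
24abc=(a+b+c)^3+(a-b-c)^3+(b-a-c)^3+(c-a-b)^3
$$

to each cubic monomial of $U_\eta$, absorbing signs into the linear forms. This gives

$$
U_\eta=-3s^4+\sum_j\gamma_jl_j^3+q_0,\qquad\gamma_j>0,\quad\deg q_0\le2 .
$$

By (10), double wells supply the cubes.

The log-sum-exp term supplies $-3s^4$. Put

$$
T=576\,\delta^{-4}\log\big(1+\exp(\delta[s])\big),
$$

which has the required form with $\beta=\delta^4/576$. Near zero,

$$
\log(1+e^z)=\log2+\frac z2+\frac{z^2}8-\frac{z^4}{192}+O(z^6).
$$

Hence, at $t=1$,

$$
T=\text{const}+288\,\delta^{-3}s+72\,\delta^{-2}s^2-3s^4+O(\delta^2). \tag{11}
$$

The error estimate holds on $|x|\le R_0$, together with its first two derivatives.

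Finally, put

$$
g=s^2+\frac{|w|^2}{36(N+2)}+\frac{t^2}{16}-\frac14,\qquad
q=q_0-288\,\delta^{-3}s-72\,\delta^{-2}s^2-\epsilon^{-1}\sum_j\gamma_jl_j^2,
$$

and define

$$
\Pi(x,t,v)=q(x)-\rho(t-1)^2+T+\epsilon^{-1}\sum_j\gamma_j[l_j]^2+\delta(v^2+g)^2 .
$$

Up to an additive constant, this is of the form (1), with $p=1$ and a double-well potential. It is coercive because the quadratic part of $v^2+g$ is positive definite in all the variables.

Let $\Phi(x,u)=\Pi(x,1+u,0)+\rho u^2$, which does not depend on $\rho$. For fixed $(s,u)$, it is a polynomial in $w$ whose quartic part is a sum of squares. By (10) and (11), the first two derivatives of $\Phi(\cdot,0)-U_\eta$ are $O(\delta)$ on $|x|\le R_0$. Choose $\delta$ so that they are at most $\eta^6/2$. Then choose $\Lambda$ and $\rho$ as in Lemma 8, so that $\Theta(x,u)=\Pi(x,1+u,0)$. The first three derivatives of $\log(1+e^z)$ are bounded, so all these numbers can be taken rational of polynomial length.

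It remains to treat $v$. We have

$$
\partial_v\Pi=4\delta v(v^2+g),\qquad\partial_v^2\Pi=4\delta(3v^2+g).
$$

A second-order point of $\Pi$ must therefore have $v=0$ and $g\le0$. It gives a second-order point of $\Theta$ in $\mathcal D$ with $|s|\le1/2$.

Conversely, at each maximizer supplied by Lemma 8,

$$
g\le\tfrac19+\tfrac1{36}+\tfrac1{16}-\tfrac14+O(\eta)\le-\tfrac1{25}.
$$

The mixed second derivatives involving $v$ vanish at $v=0$. So each peak gives a $\mu$-maximizer of $\Pi$ of norm at most $R_0$, with $\mu=\min(\eta^2,\delta/7)$. We can now prove the three assertions.

1\. Use the data of Lemma 7. For a satisfiable formula, $\Pi$ has such a $\mu$-maximizer. For an unsatisfiable formula, it has no second-order point.

2\. Use (8). The dimension is $2N+6$, and the more than $2^{N-3}$ maximizers are distinct for small $\eta$. For odd $n$, add $(x_n^2-1)^2$ in a new variable.

3\. Let $Y$ be the exponential of a quadratic polynomial. By Khovanskii's bound [6, Theorem 3.1], a system of $n$ polynomial equations of degree at most $D$ in $(x,Y)$ has at most $D^n(nD-n+3)$ nondegenerate solutions in $\mathbb R^n$. Apply this with $D=4$ to $(1+Y)\nabla\Pi=0$, where $Y$ is the exponential occurring in $T$.

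The statement about $\Pi^d$ follows from Section 2. ∎

These reductions use exponentially large numbers, so they prove NP-hardness in the ordinary sense only. This is consistent with Proposition 4.

## 6 Examples

**Example 1.** Let $P(x)=x^4/4-x^2/2$. Taking $a=1$, $\Sigma=0$ and $v=1/2$ in (2) gives

$$
g(x)=(x^3-x)(x+1)-\tfrac12(3x^2-1)x^2+\tfrac12\big(x-\tfrac12\big)^4=\tfrac14x^2-\tfrac54x+\tfrac1{32}.
$$

The inequality $g\ge0$ removes the minimizer $x=1$ and keeps the local maximizer $x=0$.

**Example 2.** For a cubic, the set where the Hessian is negative semidefinite is convex. This fails in the setting of Theorem 3. Let

$$
P=x_1^2x_2^2-\tfrac32(x_1^2+x_2^2)-4x_1x_2 .
$$

The Hessian equals $-I$ at $\pm(1,1)$, and it has the eigenvalue $6t^2+1$ at $(t,-t)$. For a sum of $n/2$ copies in separate variables, the set therefore has at least $2^{n/2}$ components. Theorem 3 still applies after any linear term is added.

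**Example 3.** For rational $\gamma$, let

$$
F_\gamma=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-\gamma x_1x_2x_3x_4 .
$$

By the arithmetic-geometric mean inequality, $F_\gamma\ge0$ exactly when $|\gamma|\le4$. Thus $(\mathcal M)$ on $\mathcal C_{F_\gamma}$ is solvable in polynomial time for $|\gamma|\le4$ and is NP-hard for $|\gamma|>4$. The form with $\gamma=4$ is not a sum of squares [4]. By the Remark in Section 3, this case cannot be reduced to a cubic by nondegenerate partial maximization.

## 7 Conclusions

Without a log-sum-exp term, the double-max problem is convex in the space of first and second moments. This convexity needs only that the quartic part be nonnegative. Every other fixed quartic part gives an NP-hard problem with exponentially many local maximizers. So does one log-sum-exp term, because the fourth derivative of $\log(1+e^z)$ is negative at the origin.

Two questions remain open. For $p=1$, the base of the exponential growth in Theorem 10 is determined only to lie between $\sqrt2$ and $4$. We also do not know whether the ellipsoid method in Theorem 3 can be replaced by one semidefinite program of polynomial size when the quartic part is not a sum of squares.

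## References

1. A. A. Ahmadi, J. Zhang: Complexity aspects of local minima and related notions. Adv. Math. 397 (2022). arXiv:2008.06148.
2. A. A. Ahmadi, J. Zhang: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. 195, 783–792 (2022).
3. Y. Chen, D. Y. Gao: Global solutions to nonconvex optimization of 4th-order polynomial and log-sum-exp functions. arXiv:1308.4732.
4. M.-D. Choi, T.-Y. Lam: Extremal positive semidefinite forms. Math. Ann. 231, 1–18 (1977).
5. J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani: The complexity of computing KKT solutions of quadratic programs. Proc. STOC (2024).
6. A. Gabrielov, N. Vorobjov: Complexity of computations with Pfaffian and Noetherian functions. In: Normal Forms, Bifurcations and Finiteness Problems in Differential Equations. Kluwer (2004).
7. M. Grötschel, L. Lovász, A. Schrijver: Geometric Algorithms and Combinatorial Optimization. Springer (1988).
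8. A. Kontogiannis, A. Pagourtzis, I. Panageas: The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880.
9. P. M. Pardalos, S. A. Vavasis: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. 1, 15–22 (1991).
10. D. A. Plaisted: New NP-hard and NP-complete polynomial and integer divisibility problems. Theoret. Comput. Sci. 31, 125–138 (1984).
11. S. Ray, D. Ren: On the upper bound of the number of modes of a multivariate normal mixture. J. Multivariate Anal. 108, 41–52 (2012).
12. Y. Xia, R.-L. Sheu, S.-C. Fang, W. Xing: Double well potential function and its optimization in the n-dimensional real space, Part II. arXiv:1404.1963.
13. C. Zălinescu: On unconstrained optimization problems solved using CDT and triality theory. arXiv:1810.09009.

## Appendix

**Proof of Lemma 7.** Label the Boolean variables by the first primes, and let $M$ be the product of these primes. For each such prime $q$, put

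$$
\chi_q(t)=\frac1q\sum_{j=0}^{q-1}\cos(jMt/q).
$$

At $t_l=2\pi l/M$, this equals $1$ if $q$ divides $l$, and $0$ otherwise. By the Chinese remainder theorem, every truth assignment occurs as $(\chi_q(t_l))_q$ for some $t_l\in[-\pi,\pi]$.

For a clause $C$, let $v_C$ be the product of the factors $1-\chi_q$ for its positive literals and $\chi_q$ for its negative literals. Then $v_C(t_l)$ is $1$ if the assignment violates $C$, and $0$ otherwise. Each factor is bounded by $2$ and has derivative bounded by $M$, so $|v_C'|\le12M$. Define

$$
\Psi(t)=1-\cos Mt+\sum_Cv_C(t)^2-\frac{\sin Mt}{2400}.
$$

At a satisfying assignment, $\Psi(t_l)=0$ and $\Psi'(t_l)=-M/2400$.

Suppose that the formula is unsatisfiable. If $|Mt-2\pi l|\le1/24$ for some integer $l$, then $v_C(t)\ge1/2$ for some $C$. Otherwise $1-\cos Mt\ge1-\cos(1/24)>1/1200$. In both cases $\Psi(t)\ge1/2400$.

Expand $\cos\theta\,\Psi(6\theta)$ as a trigonometric polynomial. It has polynomially many terms, with rational coefficients of polynomial length. Its frequencies are at most $36M+1$ and are congruent to $\pm1$ modulo $6$, so none is zero. It therefore has a trigonometric primitive of the same kind.

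The binary method gives an addition chain of polynomial length that contains all these frequencies. Choose $\lambda$ so that $\lambda(w(s))$ is this primitive at $\theta=2\arctan s$. Then

$$
\varphi'(s)=\frac{2(1-s^2)}{(1+s^2)^2}\,\Psi(6\theta).
$$

For $|s|\le1/2$, the first factor is at least $24/25$. So $\varphi$ is rising if the formula is unsatisfiable. If $t_l\in[-\pi,\pi]$ gives a satisfying assignment, put $s_0=\tan(t_l/12)$. Then $|s_0|<1/3$, $\varphi'(s_0)=0$ and $\varphi''(s_0)\le-\kappa$, so $s_0$ is a peak. ∎
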